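\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\setP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[Time-Limited Toeplitz Operators on Irregular Windows]{Individual Eigenvalues of Time-Limited Toeplitz Operators: The Cost of an Irregular Window}
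\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sorted eigenvalues of a large Hermitian Toeplitz matrix with a continuous symbol are uniformly close to the sorted values of that symbol. Zhu and Wakin asked whether this extends to more general time-limited Toeplitz operators, and whether it can be made non-asymptotic. We find the optimal rate on $\Z^d$, $d\ge2$, for real symbols of H\"older class $C^\alpha$ with $0<\alpha\le2$ and $\alpha<d$. Over all finite windows with boundary-to-volume ratio at most $\delta$, the worst error in an individual eigenvalue has exact order $\delta^\theta$, where $1/\theta=1+1/\alpha-1/d$ for $\alpha\le1$ and $1/\theta=2-\alpha/d$ for $\alpha\ge1$. For Lipschitz symbols on $\Z^2$ this is $\delta^{2/3}$. The lower bound holds for every $0<\alpha<d$ and is attained by one fixed symbol on sparsely perforated cubes. For $d\ge7$, no bound of order $\delta$ holds uniformly even over trigonometric polynomials of degree three that are bounded by one.
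\end{abstract}

\maketitle

\section{Introduction}

We study how accurately the frequency response of a multidimensional filter predicts each eigenvalue of that filter after it is restricted to a finite set. We begin by recalling the setting.

\subsection{Toeplitz operators on $\Z^d$}

Write $e(x)=\exp(2\pi i x)$, and let $\T^d=\R^d/\Z^d$ be the dual group of $\Z^d$. A continuous function $f:\T^d\to\R$, called the {\em symbol}, is the frequency response of the filter with impulse response $h[x]=\int f(\xi)e(x\cdot\xi)\dif\xi$. A {\em window} is a finite nonempty set $\A\subset\Z^d$, and we always write $n=|\A|$. Limiting the input and output of the filter to $\A$ gives the {\em time-limited Toeplitz operator}
\[
\calX_\A(f)=\big(h[x-y]\big)_{x,y\in\A}.
\]
Let $\lambda_0\ge\dots\ge\lambda_{n-1}$ be its eigenvalues, and let $f^*:[0,1]\to\R$ be the nonincreasing rearrangement of $f$. This function is continuous because $\T^d$ is connected. We compare the two quantities
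\[
\Delta(\A,f)=\max_{0\le\ell<n}\big|\lambda_\ell-f^*(\ell/n)\big|,
\qquad
\delta(\A)=\max_{1\le i\le d}\frac{|\A\setminus(\A+e_i)|}{|\A|},
\]
where $e_1,\dots,e_d$ are the coordinate vectors. The first is the worst error in an individual eigenvalue. The second is the boundary-to-volume ratio of the window, and equals $1/N$ for a cube of side $N$.

\subsection{The effects of time-limiting}

\subsubsection{Collective behavior}
Szeg\H{o}'s theorem~\cite{GS} says that the eigenvalues are asymptotically distributed like the values of $f$. It holds along every F{\o}lner sequence of windows, that is, whenever $\delta(\A)\to0$~\cite{Bedos}. Some control of the boundary is needed. If $f=\cos2\pi\xi_1$ and we add enough isolated points to a large cube, then nearly all the eigenvalues are zero.

\subsubsection{Individual behavior}
Bogoya, B\"ottcher, Grudsky and Maximenko~\cite{BBGM} proved that $\Delta\to0$ for intervals in $\Z$. Bogoya, B\"ottcher and Maximenko~\cite{BBM} and Barbarino et al.~\cite{Barbarino} developed general principles for passing from convergence in distribution to uniform convergence. These results are qualitative. For intervals of length $N$, errors of order $1/N$ are known for band matrices~\cite[Theorem I.2]{ZWcirc}, and finer expansions are known for smooth symbols with a single maximum and minimum~\cite{DIK,BBGMloop}. In these cases the error is $O(\delta(\A))$.

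In their treatment of Toeplitz operators on abelian groups, Zhu and Wakin~\cite[Questions 1 and 2]{ZW} asked whether individual convergence extends to general time-limited Toeplitz operators, and whether there is a non-asymptotic version. Their framework places no restriction on the shape of the window. We know of no previous sharp rate for $\Delta$ in that generality.

\subsubsection{Time-frequency limiting operators}
Much more is known when the symbol is an indicator function. The number of eigenvalues away from $0$ and $1$ has been bounded through Schatten quasi-norms by Marceca, Romero and Speckbacher~\cite{MRS}, by Kulikov and Dam Larsen~\cite{KDL}, and by Azimifard, Hughes, Israel and Mayeli~\cite{AHIM}. Trace bounds for rough sets are given in~\cite{HIM}. We borrow from this literature the use of dyadic decompositions and Schatten estimates for an off-diagonal operator. Our problem has an extra difficulty. The level sets of $f$ can be very small and very irregular, and the number of eigenvalues lost at a given level must be compared with the volume that $f$ occupies just above that level.

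\subsection{Contribution and paper organization}

For $d\ge2$ and $0<\alpha<d$, define
\begin{equation}\label{eq:theta}
\theta=\theta(\alpha,d)=
\begin{cases}
\dfrac{\alpha d}{d+\alpha(d-1)},&0<\alpha\le1,\\[2ex]
\dfrac{d}{2d-\alpha},&1\le\alpha<d.
\end{cases}
\end{equation}
Our main result is that, if also $\alpha\le2$, then
\begin{equation}\label{eq:main}
\sup\big\{\Delta(\A,f):\ \delta(\A)\le\delta,\ \|f\|_{C^\alpha}\le1\big\}\asymp\delta^{\theta}
\qquad\text{as }\delta\to0 .
\end{equation}
For these groups and symbols, this answers both questions of Zhu and Wakin with the best possible rate. The exponent is always less than one and decreases with the dimension.

Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:upper} gives the upper bound in~\eqref{eq:main}. Section~\ref{sec:lower} gives the lower bound, which holds for all $\alpha<d$, and a second lower bound for trigonometric polynomials when $d\ge7$. We do not determine the exact rate for $\alpha>2$ or for $\alpha=d=2$. The longer proofs are in the appendices.

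\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and symbols are real. For a set, $|\cdot|$ is counting measure on $\Z^d$ and Lebesgue measure on $\T^d$ or $\R^d$. For $\xi\in\T^d$, $|\xi|$ and $|\xi|_\infty$ are the Euclidean and maximum norms of its representative in $[-\frac12,\frac12)^d$. Functions and sets on $\T^d$ are also viewed as periodic on $\R^d$. If $Q$ is a cube, $3Q$ is its concentric triple in $\R^d$.

For $\alpha=k+\beta$ with $k\ge0$ an integer and $0<\beta\le1$, we put
\[
\|f\|_{C^\alpha}=\sum_{j\le k}\|\nabla^jf\|_\infty+\sup_{\xi\ne\eta}\frac{|\nabla^kf(\xi)-\nabla^kf(\eta)|}{|\xi-\eta|^\beta}.
\]
Thus $\alpha=1$ means that $f$ is Lipschitz, and $\alpha=2$ means that $\nabla f$ is Lipschitz. With $a=\max(\alpha,1)$ and $b=\min(\alpha,1)$, definition~\eqref{eq:theta} reads
\begin{equation}\label{eq:ab}
\frac1\theta=1+\frac1b-\frac ad .
\end{equation}
Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the exponents in the statement being proved.

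\subsection{Time-limiting in the frequency domain}

The Fourier transform on $\Z^d$ is $\widehat u(\xi)=\sum_xu[x]e(-x\cdot\xi)$. Let $\setP_\A\subset L_2(\T^d)$ consist of the transforms of functions supported in $\A$. The orthogonal projection $\calP$ onto $\setP_\A$ has kernel $\widehat{1_\A}(\xi-\eta)$. The operator $\calX_\A(f)$ corresponds to the quadratic form $\int f|w|^2$ on $\setP_\A$. Hence
\[
\calN_\A(f;t):=\#\{\ell:\lambda_\ell\le t\}
\]
is the largest dimension of a subspace of $\setP_\A$ on which $\int f|w|^2\le t\|w\|^2$.

\subsection{Counting eigenvalues and singular values}

\begin{lem}\label{lem:count}
Suppose that for every $t\in\R$,
\begin{equation}\label{eq:count}
\#\{\ell:\lambda_\ell\le t+\eps\}\ge n\,|\{f\le t\}|,
\qquad
\#\{\ell:\lambda_\ell\ge t-\eps\}\ge n\,|\{f\ge t\}|.
\end{equation}
Then $\Delta(\A,f)\le\eps$.
\end{lem}

\begin{proof}
Let $\ell<nx<\ell+1$ and $t=f^*(x)$. The first count is at least $n(1-x)>n-\ell-1$, so $\lambda_\ell\le t+\eps$. The second is at least $nx>\ell$, so $\lambda_\ell\ge t-\eps$. Now let $x\downarrow\ell/n$.
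\end{proof}

For a compact operator $\calK$ with singular values $s_j$, and $p>0$, write $\|\calK\|_p^p=\sum_js_j^p$. Let $\nu(\calK;x)$ be the number of singular values exceeding $x$. We use three standard facts~\cite[Chapter 11]{BS}. The quantity $\|\cdot\|_p^{\min(p,1)}$ is subadditive, and
\begin{equation}\label{eq:fan}
\nu(\calK;x)\le x^{-p}\|\calK\|_p^p,
\qquad
\nu(\calK+\calK';x+x')\le\nu(\calK;x)+\nu(\calK';x').
\end{equation}

\section{A Non-Asymptotic Szeg\H{o} Theorem for Arbitrary Windows}\label{sec:upper}

\subsection{Individual eigenvalues}

The following bound involves the window only through $\delta(\A)$, and it needs no assumption on the critical points or level sets of the symbol.

\begin{thm}\label{thm:upper}
Let $d\ge2$, $0<\alpha\le2$ and $\alpha<d$. For every window $\A\subset\Z^d$ and every real $f\in C^\alpha(\T^d)$, the inequalities~\eqref{eq:count} hold with $\eps=C\|f\|_{C^\alpha}\delta(\A)^\theta$. In particular,
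\[
\Delta(\A,f)\le C\|f\|_{C^\alpha}\,\delta(\A)^{\theta}.
\]
\end{thm}

Appendix~\ref{app:upper} contains the proof. We enlarge the set $\{f\le t\}$ slightly, which gains some volume $\gamma$, and we time-limit functions whose spectrum lies in the enlarged set. We then show that at most $n\gamma$ dimensions have to be discarded. Two lemmas make this possible. The first splits the time-limiting operator of an arbitrary window into scales.

\begin{lem}\label{lem:window}
Let $\delta=\delta(\A)$. There are convolution operators $\calP_k$, $k\ge0$, on $L_2(\T^d)$ with the following properties.
\begin{enumerate}
\item The kernel of $\calP_k$ vanishes for $|\xi-\eta|_\infty>2^{-k-1}$.
\item For $K\ge1$, the operator $\calR_K=\calP-\sum_{k<K}\calP_k$ has norm at most $C$, and its kernel vanishes for $|\xi-\eta|_\infty>2^{-K-1}$.
\item Let $0<p\le2$ and $\sigma=2^{-k}$. If each of the measurable sets $X,Y$ lies in a dyadic cube of side $\sigma$, and $\min(|X|,|Y|)\le m\sigma^d$, then
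\[
\|1_X\calP_k1_Y\|_p^p\le Cn\delta\,\sigma^{d-1}m^{p/2}.
\]
\end{enumerate}
Moreover,
\begin{equation}\label{eq:moment}
\int_{\T^d}|\zeta|\,|\widehat{1_\A}(\zeta)|^2\dif\zeta\le Cn\delta\log(e/\delta).
\end{equation}
\end{lem}

The second lemma bounds from below the volume between two levels. For $1\le a\le2$, call $g:\T^d\to\R$ {\em $a$-regular} if it is $1$-Lipschitz and, when $a>1$, it is differentiable with $|\nabla g(\xi)-\nabla g(\eta)|\le|\xi-\eta|^{a-1}$.

\begin{lem}\label{lem:iso}
Let $1\le a\le2$, let $g$ be $a$-regular, and let $\tau,m>0$. Let $\Omega\subset\R^d$ be a closed cube of side $\sigma\le3$ in which $\{g\le0\}$ and $\{g>\tau\}$ both have measure at least $m\sigma^d$. Then
\[
|3\Omega\cap\{0<g\le\tau\}|\ge c\,\tau\,\sigma^{d-1}m^{1-a/d}.
\]
\end{lem}

For $a=1$ this is a form of De Giorgi's isoperimetric inequality. The two lemmas are proved in Appendices~\ref{app:window} and~\ref{app:iso}. Their powers of $m$ agree when $p=2(1-a/d)$, and this choice of $p$ produces the exponent $\theta$.

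\begin{remark}\label{rem:cases}
Some cases of Theorem~\ref{thm:upper} are worth listing.
\begin{itemize}
\item For Lipschitz symbols the exponent is $d/(2d-1)$. It equals $2/3$ on $\Z^2$ and $3/5$ on $\Z^3$, and it always exceeds $1/2$.
\item For symbols with Lipschitz gradient and $d\ge3$, the exponent is $d/(2d-2)$.
\item For symbols with Lipschitz gradient and $d=2$, every exponent below $1$ is admissible, as we see by letting $\alpha\uparrow2$.
\end{itemize}
\end{remark}

\subsection{Application: Effective dimensionality}

Consider the signals obtained by passing inputs of energy at most one through a filter $\phi$ and observing the output on $\A$. The effective dimensionality of this family at level $\eta$, defined through Kolmogorov widths, is the number of eigenvalues of $\calX_\A(|\widehat\phi|^2)$ that are at least $\eta^2$; see~\cite[Corollary 1]{ZW} and its proof. The inequalities~\eqref{eq:count} give at once a finite-window version of that corollary.

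\begin{cor}
Let $\alpha,d$ be as in Theorem~\ref{thm:upper}, let $f=|\widehat\phi|^2\in C^\alpha$, and put $\eps=C\|f\|_{C^\alpha}\delta(\A)^\theta$. For every $\eta>0$, the effective dimensionality at level $\eta$ lies between $n|\{f\ge\eta^2+\eps\}|$ and $n|\{f\ge\eta^2-\eps\}|$.
\end{cor}

\section{Lower Bounds from Perforated Windows}\label{sec:lower}

\subsection{Optimality of the exponent}

Theorem~\ref{thm:upper} cannot be improved, even if the constant is allowed to depend on the symbol in an arbitrary way.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $0<\alpha<d$. There is a real symbol $f$ with $\|f\|_{C^\alpha}\le1$ such that, for every sufficiently small $\delta>0$, some window $\A\subset\Z^d$ satisfies
\[
\delta(\A)\le\delta\qquad\text{and}\qquad\Delta(\A,f)\ge c\,\delta^{\theta}.
\]
\end{thm}

Since $\theta\to1$ as $\alpha\to d$, one might expect enough smoothness to restore a uniform bound of order $\delta$. In high dimensions it does not, even for filters with a short impulse response.

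\begin{thm}\label{thm:band}
Let $k\ge1$ be an integer, let $K=4k+2$, and suppose $d>K$. Put
\[
\vartheta=\frac{2kd-K}{2kd-K+(2k-1)(d-K)}<1 .
\]
For every sufficiently small $\delta>0$, there are a window $\A\subset\Z^d$ and a real trigonometric polynomial $f$ of degree $2k+1$, both depending on $\delta$, such that
\[
\delta(\A)\le\delta,\qquad\|f\|_\infty\le1,\qquad\Delta(\A,f)\ge c\,\delta^{\vartheta}.
\]
\end{thm}

For $k=1$ and $d\ge7$ the exponent is $(2d-6)/(3d-12)$. Both theorems come from the following criterion. By a {\em $q$-cell} we mean one of the $q^d$ cubes $q^{-1}(y+[0,1)^d)\subset\T^d$, $y\in\Z^d$.

\begin{prop}\label{prop:holes}
Let $f:\T^d\to\R$ be continuous, let $t\in\R$ and $s>0$, and let $q$ be prime. Put
\[
I=\int_{\{f\ge t+2s\}}\frac{\dif\xi}{f(\xi)-t}.
\]
Suppose that
\begin{enumerate}
\item[(a)] $|\{f\le t\}|\le\frac18$ and $|\{t\le f\le t+2s\}|\le\frac1{16q}$;
\item[(b)] $t-2s\le f\le t$ on a union $Y$ of $q$-cells with $|Y|\ge\max(64/q,\,200sI)$.
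\end{enumerate}
Then there is a window with $\delta(\A)\le2/q$ such that $\lambda_\ell-f^*(\ell/n)>s/2$ for at least $n/(4q)$ indices $\ell$. It is obtained from a cube by removing the points of a sublattice of index $q$.
\end{prop}

Proposition~\ref{prop:holes} and Theorems~\ref{thm:lower} and~\ref{thm:band} are proved in Appendices~\ref{app:holes}, \ref{app:lower} and~\ref{app:band}.

\begin{remark}
Informally, the mechanism is as follows. Suppose that $f$ has a plateau of volume $\rho^d$ near its minimum. Each missing point of the window imposes one linear constraint, which lifts one eigenvalue off the plateau by about $s=\rho^d$. If $f$ spends volume less than $\delta$ in the range of height $s$ above the plateau, the lifted eigenvalues cannot all be matched with nearby values of $f$. A $C^\alpha$ symbol can make this volume as small as $\rho^{d-a}s^{1/b}=s^{1/\theta}$. For $\alpha>1$ our symbol does so by dipping below the plateau and then crossing its level transversally. The strong spectral effect of many small holes is familiar from the crushed ice problem for the Laplacian~\cite{RT}.
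\end{remark}

\begin{remark}
The windows in Theorems~\ref{thm:lower} and~\ref{thm:band} can be made to converge to $\Z^d$, as is assumed in~\cite{ZW}. Indeed, if $dR(2R+1)^d\delta(\A)<1$, then~\eqref{eq:shift} below and a union bound show that a translate of $\A$ contains $[-R,R]^d\cap\Z^d$.
\end{remark}

\subsection{Application: Eigenvalue estimation}

Suppose we estimate the eigenvalues of a masked two-dimensional convolution by sorting the values of its Lipschitz frequency response. By~\eqref{eq:main}, a boundary-to-volume ratio $O(\eps^{3/2})$ is sufficient for accuracy $\eps$, and in the worst case it is necessary.

We can also identify the best exponent that is valid in all dimensions $d\ge2$. By Remark~\ref{rem:cases}, the exponent $1/2$ is admissible for Lipschitz symbols, with a constant depending on $d$. In Theorem~\ref{thm:band}, $\vartheta\to2k/(4k-1)$ as $d\to\infty$, and this tends to $1/2$ as $k\to\infty$. So no larger exponent works in all dimensions, even for trigonometric polynomials bounded by one and with a constant depending on both the dimension and the degree.

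\subsection{Questions}

Two cases are left open by these results.

\begin{question}
What is the optimal exponent for $\alpha>2$ and $d\ge3$? Theorem~\ref{thm:band} shows that it is not always $d/(2d-\alpha)$ in the range $2<\alpha<d$.
\end{question}

\begin{question}
For which $d\le6$ does $\Delta(\A,f)\le C\|f\|_{C^\alpha}\delta(\A)$ hold when $\alpha$ is large enough? What is the exact rate when $\alpha=d=2$?
\end{question}

\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

\begin{proof}
Moving one coordinate step at a time gives
\begin{equation}\label{eq:shift}
|\A\setminus(\A+y)|\le n\delta\,(|y_1|+\dots+|y_d|),\qquad y\in\Z^d .
\end{equation}

{\em Coarse versions of the window.}
Let $R=2^k$, and partition $\Z^d$ into dyadic cubes $B$ of side $R$. Let $\A_k$ be the union of those in which $\A$ has density greater than $1/2$. Then $\A_0=\A$. By~\eqref{eq:shift},
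\begin{align*}
|\A\triangle\A_k|&=\sum_B\min(|B\cap\A|,|B\setminus\A|)
\le\frac2{R^d}\sum_B|B\cap\A|\,|B\setminus\A|\\
&\le\frac2{R^d}\sum_{|y|_\infty<R}|\A\setminus(\A+y)|\le Cn\delta R .
\end{align*}
Define
\[
u_0=1_{\A_k}-1_{\A_{k+1}},\qquad u_i=1_{\A_k}-1_{\A_k+Re_i}\quad(1\le i\le d).
\]
Each of these functions takes values in $\{0,\pm1\}$ and is constant on every cube $B$. By the last estimate and~\eqref{eq:shift}, its support has at most $Cn\delta R$ points. So each $u_i$ is a signed sum of the indicators of at most $Cn\delta R^{1-d}$ cubes of side $R$.

{\em The decomposition.}
Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Let $\chi_0=1$, and for $k\ge1$ let $\chi_k$ be the periodization of $\chi(2^k\cdot)$. Let $\calP_k$ have kernel $D_k(\xi-\eta)$, where
\[
D_k=\chi_k\widehat{1_{\A_k}}-\chi_{k+1}\widehat{1_{\A_{k+1}}}
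=(\chi_k-\chi_{k+1})\widehat{1_{\A_k}}+\chi_{k+1}\widehat{u_0}.
\]
Property (1) is clear. The sum telescopes, so $\calR_K$ is convolution with $\chi_K\widehat{1_{\A_K}}$. The Fourier coefficients of this function are bounded by the $\ell_1$ norm of those of $\chi_K$, which is at most $C$. This proves (2).

On the support of $\chi_k-\chi_{k+1}$ we have $\frac18\le R|\zeta|_\infty\le\frac12$, and so $S(\zeta):=\sum_{i}|1-e(R\zeta_i)|^2\ge c$ there. Since $\widehat{u_i}=(1-e(-R\zeta_i))\widehat{1_{\A_k}}$ for $i\ge1$, we obtain
\begin{equation}\label{eq:atoms}
D_k=\sum_{i=0}^d\phi_i\widehat{u_i},\qquad
\phi_0=\chi_{k+1},\qquad
\phi_i=(\chi_k-\chi_{k+1})\frac{1-e(R\zeta_i)}{S(\zeta)}\quad(i\ge1).
\end{equation}
The derivatives of order $j$ of each $\phi_i$ are bounded by $C_jR^j$. In particular, Parseval's identity gives
\begin{equation}\label{eq:L2}
\|D_k\|_{L_2}^2\le Cn\delta2^k .
\end{equation}

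{\em Property (3).}
For $p=2$, we have $\|1_X\calP_k1_Y\|_2^2\le\min(|X|,|Y|)\|D_k\|_{L_2}^2$, and~\eqref{eq:L2} gives the claim.

Let $p\le1$. By~\eqref{eq:atoms}, $D_k$ is a signed sum of at most $Cn\delta\sigma^{d-1}$ functions $\phi_i\widehat{1_B}$. Each has the form $e(-x_B\cdot\zeta)\psi(\zeta)$, where $x_B$ is a corner of $B$ and the derivatives of order $j$ of $\psi$ are bounded by $C_j\sigma^{-d-j}$. Lift the cubes containing $X$ and $Y$ to $\R^d$. For $\xi\in X$ and $\eta\in Y$, the difference $\zeta=\xi-\eta$ lies in a fixed cube of side $2\sigma$. Multiply $\psi$ by a smooth cutoff that equals $1$ on this cube and is supported inside its double, and expand in a Fourier series of period $4\sigma$. On the smaller cube this gives
\[
\psi(\zeta)=\sum_{y\in\Z^d}c_y\,e\Big(\frac{y\cdot\zeta}{4\sigma}\Big),
\qquad|c_y|\le C\sigma^{-d}(1+|y|)^{-(d+1)/p}.
\]
Each term, multiplied by $e(-x_B\cdot\zeta)$, is the kernel of a rank-one operator from $L_2(Y)$ to $L_2(X)$. Its norm is $|c_y||X|^{1/2}|Y|^{1/2}\le|c_y|\sigma^dm^{1/2}$. Since $\|\cdot\|_p^p$ is subadditive, each function $\phi_i\widehat{1_B}$ contributes at most $Cm^{p/2}$, and (3) follows.

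For $1<p<2$, combine the cases $p=1$ and $p=2$ through H\"older's inequality $\|\cdot\|_p^p\le\|\cdot\|_1^{2-p}\|\cdot\|_2^{2p-2}$.

{\em The moment bound.}
For $|\zeta|_\infty>2^{-K-1}$ we have $\widehat{1_\A}=\sum_{k<K}D_k$. Hence~\eqref{eq:L2} and Parseval's identity give
\[
\int_{|\zeta|>x}|\widehat{1_\A}|^2\le\min(n,\,Cn\delta/x).
\]
Integrating over $0<x<\sqrt d$ proves~\eqref{eq:moment}.
\end{proof}

\section{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

\begin{proof}
Let $S=\{0<g\le\tau\}$ and $u=\min(\max(g,0),\tau)$. If $a=1$, put $\mu=1$. If $a>1$, let $\mu\le1$ be the maximum of $|\nabla g|$ on $\Omega\cap\{0\le g\le\tau\}$, attained at $\xi_0$. In both cases $|\nabla u|\le\mu1_S$ almost everywhere on $\Omega$. Any constant differs from $u$ by at least $\tau/2$ on a subset of $\Omega$ of measure at least $m\sigma^d$. The Sobolev--Poincar\'e inequality on a cube,
\[
\inf_{\lambda\in\R}\|u-\lambda\|_{L_{d/(d-1)}(\Omega)}\le C\int_\Omega|\nabla u|,
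\]
therefore gives
\begin{equation}\label{eq:DG}
\mu\,|\Omega\cap S|\ge c\,\tau\sigma^{d-1}m^{1-1/d}.
\end{equation}
This settles the case $a=1$.

Let $a>1$, and write $\mu=l^{a-1}$ with $0<l\le1$. If $l\le m^{1/d}$, then~\eqref{eq:DG} again suffices. Suppose $l>m^{1/d}$, and put $\rho=2^{-1/(a-1)}l\sigma/3$. It is enough to prove that
\begin{equation}\label{eq:slab}
|3\Omega\cap S|\ge c\,\rho^{d-1}\tau/\mu,
\end{equation}
because the right side equals $c\tau\sigma^{d-1}l^{d-a}\ge c\tau\sigma^{d-1}m^{1-a/d}$.

First suppose $\tau\le\mu\rho/8$. The ball of radius $\rho$ about $\xi_0$ lies in $3\Omega$, and on it $|\nabla g-\nabla g(\xi_0)|\le\rho^{a-1}\le\mu/2$. Let $v=\nabla g(\xi_0)/\mu$. Consider the segments
\[
\{\xi_0+y+xv:|x|\le\rho/2\},\qquad y\perp v,\quad|y|\le\rho/24 .
\]
They lie in the ball, and along each of them $g$ increases with slope between $\mu/2$ and $3\mu/2$. At the midpoint, $g$ lies in $[-\mu\rho/16,\ \tau+\mu\rho/16]$. So $g<0$ at one end and $g>\tau$ at the other. Each segment thus meets $S$ in length at least $2\tau/(3\mu)$, and Fubini's theorem gives~\eqref{eq:slab}.

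Now suppose $\tau>\mu\rho/8$. On $\Omega$ the function $u$ is $\mu$-Lipschitz and takes the values $0$ and $\tau$. Hence $\tau/\mu\le\sqrt d\,\sigma$, and $u(\xi_1)=\tau/2$ for some $\xi_1\in\Omega$. All points of $\Omega$ at distance less than $\tau/(2\mu)$ from $\xi_1$ lie in $S$. They have measure at least $c(\tau/\mu)^d\ge c\rho^{d-1}\tau/\mu$, which proves~\eqref{eq:slab}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove a one-sided statement that covers both ranges of $\alpha$. Write $g_+=\max(g,0)$.

\begin{prop}\label{prop:onesided}
Let $1\le a\le2$, $a<d$ and $0<b\le1$, and put $\kappa=b(1-a/d)$. There are $c_0,C>0$ such that, if $g$ is $a$-regular, $0<r\le\frac14$ and $\delta(\A)\le c_0r^{1+\kappa}$, then
\[
\calN_\A(g_+^b;Cr^b)\ge n\,|\{g\le0\}|.
\]
\end{prop}

\begin{proof}
Write $\delta=\delta(\A)$ and $L=\log(1/r)$. The constants $C$ below do not depend on $c_0\le1$, which is fixed at the end. We may assume that $\min g\le0$ and $\max g>r$, since otherwise the claim is trivial.

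{\em Step 1: Choice of a level.}
For $\tau>0$ let $G(\tau)=|\{0<g\le\tau\}|$. The open ball of radius $r/2$ about a point where $g=r/2$ shows that $G(r)\ge cr^d$. Since $\log G$ is nondecreasing and $G\le1$,
\[
\int_r^{2r}\frac{G'(\tau)}{G(\tau)}\dif\tau\le\log\frac1{G(r)}\le CL .
\]
So there is $\tau\in(r,2r)$ at which $G$ is differentiable and
\begin{equation}\label{eq:level}
G'(\tau)\le CL\gamma/r,\qquad\text{where }\gamma=G(\tau).
\end{equation}
Put $F=\{g\le\tau\}$ and $W=(g-\tau)_+^b$. Then
\begin{equation}\label{eq:FW}
|F|=|\{g\le0\}|+\gamma,\qquad W\le\dist(\cdot,F)^b,\qquad g_+^b\le W+(2r)^b .
\end{equation}

{\em Step 2: Functions on $F$ that survive time-limiting.}
We compare the traces of $\calO=1_F\calP1_F$ and $\calO^2$, following Landau~\cite{Landau}; see also~\cite[Theorem 3]{ZW}. We have $\tr\calO=n|F|$ and
\[
\tr(\calO-\calO^2)=\|1_{F^c}\calP1_F\|_2^2=\int|\widehat{1_\A}(\zeta)|^2\omega(\zeta)\dif\zeta,
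\qquad\omega(\zeta)=|\{\eta\in F:\eta+\zeta\notin F\}|.
\]
The function $\omega$ is subadditive and $g$ is $1$-Lipschitz. So for all large integers $j$,
\[
\omega(\zeta)\le j\,\omega(\zeta/j)\le j\big(G(\tau)-G(\tau-|\zeta|/j)\big).
\]
Letting $j\to\infty$ gives $\omega(\zeta)\le|\zeta|G'(\tau)$. For $0\le\lambda\le1$ we have $1_{\{\lambda\ge1/2\}}\ge\lambda-2\lambda(1-\lambda)$. Let $V\subset L_2(F)$ be spanned by the eigenvectors of $\calO$ with eigenvalue at least $1/2$. By~\eqref{eq:moment} and~\eqref{eq:level},
\begin{equation}\label{eq:V}
\dim V\ge n|F|-Cn\gamma\,\frac{L\,\delta\log(e/\delta)}r,
\qquad
\|\calP v\|^2\ge\tfrac12\|v\|^2\quad(v\in V).
\end{equation}

{\em Step 3: Leakage out of $F$.}
Let $\calK=W^{1/2}\calP1_F$. We claim that
\begin{equation}\label{eq:leak}
\nu(\calK;Cr^{b/2})\le Cn\gamma\,\delta\,\big(r^{-1-\kappa}+L^2r^{-1}\big).
\end{equation}
Put $p=2(1-a/d)\in(0,2)$, so that $bp/2=\kappa$. Let $K$ be the least integer with $2^{-K}\le r$, and decompose $\calP$ by Lemma~\ref{lem:window}. Functions in the range of $\calR_K1_F$ are supported within distance $Cr$ of $F$. By~\eqref{eq:FW},
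\begin{equation}\label{eq:rem}
\|W^{1/2}\calR_K1_F\|\le Cr^{b/2}.
\end{equation}

Fix $k<K$ and let $\sigma=2^{-k}>r$. The operator $W^{1/2}\calP_k1_F$ is the sum of the blocks
\[
\calB_{Q',Q}=W^{1/2}1_{Q'\setminus F}\,\calP_k\,1_{Q\cap F},
\]
where $Q,Q'$ run over the dyadic cubes of side $\sigma$ in $\T^d$ whose closures meet. If a block is nonzero, then $Q$ meets $F$, so $W\le C\sigma^b$ on $Q'$. Lift $Q$ to $\R^d$ and define
\[
m_Q=\sigma^{-d}\min\big(|3Q\cap F|,\,|3Q\setminus F|\big),
\qquad
\gamma_Q=|9Q\cap\{0<g\le\tau\}|.
\]
Then $\sum_Q\gamma_Q=9^d\gamma$. The cube $3Q$ contains $Q$ and a lift of $Q'$, so Lemma~\ref{lem:window}(3) applies with $m=m_Q$. We distinguish two types of cube.

{\em Type I: $\gamma_Q<\sigma^dm_Q/2$.} Both $\{g\le0\}$ and $\{g>\tau\}$ have measure at least $\sigma^dm_Q/2$ in $3Q$. Lemma~\ref{lem:iso} with $\Omega=3Q$ gives $\gamma_Q\ge cr\sigma^{d-1}m_Q^{p/2}$. Hence
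\[
\|\calB_{Q',Q}\|_p^p\le C\sigma^{\kappa}\,n\delta\,\sigma^{d-1}m_Q^{p/2}\le C\sigma^\kappa n\delta\,\gamma_Q/r .
\]

{\em Type II: $\gamma_Q\ge\sigma^dm_Q/2$.} Here we use the Hilbert--Schmidt norm. Since $\sigma>r$ and $b\le1$,
\[
\|\calB_{Q',Q}\|_2^2\le C\sigma^b\,n\delta\,\sigma^{d-1}m_Q\le Cr^{b-1}n\delta\,\gamma_Q .
\]

Let $\calK_k'$ and $\calK_k''$ be the sums of the blocks with $Q$ of type I and type II, respectively. Group the blocks by the translation that takes $Q$ to $Q'$. There are at most $3^d$ groups, and within a group the blocks form an orthogonal direct sum. Therefore
\[
\|\calK_k'\|_p^p\le C2^{-k\kappa}n\delta\gamma/r,
\qquad
\|\calK_k''\|_2^2\le Cr^{b-1}n\delta\gamma .
\]
Now sum over $k<K$, using the subadditivity of $\|\cdot\|_p^{\min(p,1)}$ and of $\|\cdot\|_2$. The first sum is geometric, and the second has $K\le CL$ terms. Thus
\[
\Big\|\sum_{k<K}\calK_k'\Big\|_p^p\le Cn\delta\gamma/r,
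\qquad
\Big\|\sum_{k<K}\calK_k''\Big\|_2^2\le CL^2r^{b-1}n\delta\gamma .
\]
Apply~\eqref{eq:fan} to each of these two operators with $x=r^{b/2}$. Together with~\eqref{eq:rem}, this proves~\eqref{eq:leak}.

{\em Step 4: The test space.}
By~\eqref{eq:V} and~\eqref{eq:leak}, there is a subspace $V'\subset V$ on which $\|\calK v\|^2\le Cr^b\|v\|^2$, with
\[
\dim V'\ge n|F|-Cn\gamma\Big(\frac{L\,\delta\log(e/\delta)}{r}+\frac{\delta}{r^{1+\kappa}}+\frac{L^2\delta}{r}\Big).
\]
The function $\delta\log(e/\delta)$ increases on $(0,1]$, and $r^\kappa L^2\le C$. So the expression in parentheses is at most $Cc_0\log(e/c_0)$. For $c_0$ small enough we get
\[
\dim V'\ge n|F|-n\gamma=n|\{g\le0\}|.
\]
By~\eqref{eq:V}, $\calP$ is injective on $V'$. For $v\in V'$ and $w=\calP v\in\setP_\A$, \eqref{eq:FW} and~\eqref{eq:V} give
\[
\int g_+^b|w|^2\le\|\calK v\|^2+(2r)^b\|w\|^2\le Cr^b\|w\|^2 .
\]
The subspace $\calP V'$ proves the proposition.
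\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\|f\|_{C^\alpha}=1$. Let $a=\max(\alpha,1)$, $b=\min(\alpha,1)$ and $r=(\delta(\A)/c_0)^{1/(1+\kappa)}$. By~\eqref{eq:ab}, $b/(1+\kappa)=\theta$, so $r^b=C\delta(\A)^\theta$. If $r>1/4$ the theorem is trivial, because the eigenvalues and the values of $f$ lie in $[-1,1]$.

Let $r\le1/4$, and let $t$ be such that $E=\{f\le t\}$ is nonempty. Put $g=\dist(\cdot,E)$ if $\alpha\le1$, and $g=f-t$ if $\alpha>1$. In both cases $g$ is $a$-regular, $\{g\le0\}=E$, and $f\le t+g_+^b$. Proposition~\ref{prop:onesided} gives
\[
\calN_\A(f;t+Cr^b)\ge\calN_\A(g_+^b;Cr^b)\ge n|E|.
\]
This is the first inequality in~\eqref{eq:count}. The second follows by applying it to $-f$, and Lemma~\ref{lem:count} finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:holes}}\label{app:holes}

\begin{proof}
By (a), $I>0$, and by (b), $q\ge64$. Choose a real trigonometric polynomial $f_1$, of degree at most $M$ in each variable, with $\|f-f_1\|_\infty\le s/4$. Let $N$ be a large multiple of $q$, and let $\Gamma=N^{-1}\Z^d/\Z^d$. All $o(1)$ terms refer to $N\to\infty$ with the other data fixed. We use the fact that the average over $\Gamma$ of a bounded upper semicontinuous function is at most its integral plus $o(1)$.

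{\em Step 1: Choice of the sublattice.}
We average over lattices, as in the theory of good lattice points~\cite{SJ}. Choose $\xi\in\Gamma$ and $z\in\{0,\dots,q-1\}^d$ independently and uniformly. Put $\xi_j=\xi+jz/q$ for $0\le j<q$. Call $(\xi,z)$ {\em good} if
\begin{enumerate}
\item[(i)] no $\xi_j$ lies in $\{t\le f\le t+2s\}$;
\item[(ii)] $\sum_{j:\,f(\xi_j)\ge t+2s}\,(f(\xi_j)-t)^{-1}\le16qI$;
\item[(iii)] $\xi_j\in Y$ for at least $q|Y|/2$ indices $j$.
\end{enumerate}
Each $\xi_j$ is uniform on $\Gamma$. By (a) and Markov's inequality, each of (i) and (ii) fails with probability at most $1/16+o(1)$.

If the $q$-cell of $\xi$ has index $y\in(\Z/q\Z)^d$, then that of $\xi_j$ has index $y+jz$. Since $q$ is prime, these indices are uniform and pairwise independent. The count in (iii) thus has mean $q|Y|$ and variance at most $q|Y|$. By Chebyshev's inequality, (iii) fails with probability at most $4/(q|Y|)\le1/16$.

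Finally, $z=0$ has probability less than $1/16$. So for large $N$ we can fix $z\ne0$ such that $(\xi,z)$ is good for at least half of all $\xi\in\Gamma$. The group generated by $z/q$ splits $\Gamma$ into $N^d/q$ cosets. Goodness depends only on the coset, so at least $N^d/(2q)$ cosets are good. Define
\[
\A=\big\{x\in\Z^d\cap[0,N-M)^d:\ x\cdot z\not\equiv0\pmod q\big\}.
\]
Then $n=(1-1/q+o(1))N^d$ and $|\A\setminus(\A+e_i)|\le N^d/q+N^{d-1}$. Hence $\delta(\A)\le2/q$ for large $N$.

{\em Step 2: Reduction to the cosets.}
Let $w\in\setP_\A$. Both $|w|^2$ and $f_1|w|^2$ have degree less than $N$ in each variable, so their integrals equal their averages over $\Gamma$. Thus restriction to $\Gamma$ is injective on $\setP_\A$. Moreover, with $H=f-t-s$,
\[
\int f|w|^2\le(t+s/2)\|w\|^2
\quad\Longrightarrow\quad
\sum_{\xi\in\Gamma}H(\xi)|w(\xi)|^2\le0 .
\]
For $x\in\A$ we have $\sum_je(-jx\cdot z/q)=0$, so $w$ sums to zero on every coset. For a coset $\Lambda$, let $\nu_\Lambda$ be the number of nonpositive eigenvalues of the form $\sum_\Lambda H|v|^2$ on the hyperplane $\{v:\sum_\Lambda v=0\}$. We have shown that
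\[
\calN_\A(f;t+s/2)\le\sum_\Lambda\nu_\Lambda .
\]

{\em Step 3: Each good coset loses an eigenvalue.}
We always have $\nu_\Lambda\le\#(\Lambda\cap\{H\le0\})$. Let $\Lambda$ be good. By (i), at each of its points either $f<t$ and $H<0$, or $f>t+2s$ and $H\ge(f-t)/2$. On $Y$ we have $-3s\le H<0$. So (ii), (iii) and (b) give
\[
\sum_\Lambda\frac1H\le32qI-\frac{q|Y|}{6s}<0 .
\]
This sum is the secular function of the constrained eigenvalue problem~\cite{Golub}, and we use its sign as follows. The vector $1/H$ lies outside the hyperplane. It is orthogonal to the hyperplane with respect to the form, and the form is negative on it. Adjoining it to a nonpositive subspace of the hyperplane gives a nonpositive subspace of one more dimension. Hence $\nu_\Lambda\le\#(\Lambda\cap\{H\le0\})-1$.

Let $E=\{f\le t\}$. Summing over the cosets and using (a), we obtain
\[
\calN_\A(f;t+s/2)\le N^d\Big(|E|+\frac1{16q}-\frac1{2q}+o(1)\Big),
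\qquad
n|E|\ge N^d\Big(|E|-\frac1{8q}-o(1)\Big).
\]
For large $N$, the difference $n|E|-\calN_\A(f;t+s/2)$ therefore exceeds $n/(4q)+1$. Every integer $\ell$ with
\[
n(1-|E|)\le\ell<n-\calN_\A(f;t+s/2)
\]
satisfies $f^*(\ell/n)\le t$ and $\lambda_\ell>t+s/2$. There are at least $n/(4q)$ such integers.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $a=\max(\alpha,1)$ and $b=\min(\alpha,1)$, so that $\alpha=ab$.

{\em The symbol.}
Choose $\varphi:[1,2]\to[2^{-\alpha/2},2^{\alpha/2}]$, smooth if $\alpha\ge1$ and $\alpha$-H\"older if $\alpha<1$, such that
\begin{itemize}
\item $\varphi(x)=2^{-\alpha/2}x^\alpha$ near $x=1$ and near $x=2$;
\item $\varphi\le1$ on $[1,\frac32]$, and $\varphi=1$ on $[1.2,1.3]$ and at $\frac32$;
\item $\varphi(x)\ge1+c(x-\frac32)^b$ on $[\frac32,2]$.
\end{itemize}
For $\alpha\ge1$, such a function dips below $1$ between $1.3$ and $\frac32$ and has positive slope at $\frac32$. Extend it to $[0,\infty)$ by $\varphi(2x)=2^\alpha\varphi(x)$ and $\varphi(0)=0$. Then $\varphi<1$ on $[0,1]$, and $\varphi(x)-1\ge cx^\alpha$ for $x\ge2$.

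Let $0\le\psi\le1$ be smooth, equal to $1$ for $|\xi|\le\frac18$ and to $0$ for $|\xi|\ge\frac14$. Put
\[
f(\xi)=\psi(\xi)\varphi(|\xi|)+1-\psi(\xi).
\]
Then $f\ge c$ for $|\xi|\ge\frac18$. Also $f\in C^\alpha$. For $\alpha\ge1$ this follows from the bounds $|\nabla^jf(\xi)|\le C_j|\xi|^{\alpha-j}$. For $\alpha<1$ it follows because $\varphi$ has the same H\"older seminorm on every interval $[2^j,2^{j+2}]$ and $\varphi(x)\le Cx^\alpha$. Dividing $f$ by its norm at the end changes only the constant in the theorem.

{\em The parameters.}
Let $\eps>0$ be a small constant, fixed below. For $\rho=2^{-j}$ with $j$ large, put
\[
s=\eps\rho^d,\qquad t=\rho^\alpha+s,\qquad u=s/\rho^\alpha .
\]
Since $\alpha<d$, we have $u\to0$ as $\rho\to0$. For $|\xi|\le\frac18$ we have $f(\xi)=\rho^\alpha\varphi(|\xi|/\rho)$. Until $\eps$ is fixed, the constants do not depend on it, and $\rho$ is taken small in terms of $\eps$.

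The set $\{f\le t\}$ lies in $\{|\xi|\le2\rho\}$, so its measure is at most $\frac18$. On $\{t\le f\le t+2s\}$ we have $1<\varphi(|\xi|/\rho)\le1+3u$, and therefore $\frac32<|\xi|/\rho\le\frac32+Cu^{1/b}$. The measure of this set is at most
\[
B:=C\rho^du^{1/b}=C\rho^{d-a}s^{1/b}.
\]
By Bertrand's postulate there is a prime $q$ with $1/(32B)\le q\le1/(16B)$. Hypothesis (a) of Proposition~\ref{prop:holes} then holds.

On $\{f\ge t+2s\}$ we have $f-t\ge\frac23(f-\rho^\alpha)$ and $f-\rho^\alpha\ge3s$. Splitting the integral at $|\xi|=2\rho$ gives
\[
I\le C\rho^{d-\alpha}\int_0^{1/2}\frac{\dif x}{\max(u,x^b)}+C\int_{\T^d}\frac{\dif\xi}{|\xi|^\alpha}
\le C\rho^{d-\alpha}\log\frac1u+C\le C .
\]

Let $Y$ be the union of the $q$-cells contained in $\{1.2\rho\le|\xi|\le1.3\rho\}$. On $Y$ we have $f=t-s$. Since $1/q=o(\rho^d)$, we have $|Y|\ge c\rho^d=cs/\eps$ and $q|Y|\to\infty$. Now fix $\eps$ so small that $|Y|\ge200sI$. Then (b) holds for all small $\rho$.

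Proposition~\ref{prop:holes} gives a window with $\Delta(\A,f)\ge s/2$ and, by~\eqref{eq:ab},
\[
\delta(\A)\le64B\le Cs^{1-a/d+1/b}=Cs^{1/\theta}.
\]
The admissible values of $s$ form a geometric progression tending to $0$. Given a small $\delta$, choose the largest one with $Cs^{1/\theta}\le\delta$. Then $s\ge c\delta^\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:band}}\label{app:band}

\begin{proof}
We replace the plateau by a degenerate ridge. Let $v(\xi)=\sum_i\sin^2\pi\xi_i$, so that $v\asymp|\xi|^2$. For small $\rho>0$, put
\[
f=(v-\rho^2)^{2k}(v-2\rho^2)=\rho^KP(v/\rho^2),
\qquad P(x)=(x-1)^{2k}(x-2).
\]
This is a trigonometric polynomial of degree $2k+1$ with $\|f\|_\infty\le d^{2k+1}$, so normalizing it changes only a constant. The change of variables $y_i=\sin\pi\xi_i$ shows that
\begin{equation}\label{eq:shell}
|\{x\le v/\rho^2\le x'\}|\asymp\rho^d(x'-x)
\qquad\text{for }\tfrac12\le x<x'\le3 .
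\end{equation}
Put
\[
u=\eps\rho^{2k(d-K)/(2k-1)},\qquad t=s=\rho^Ku .
\]
As before, the constants do not depend on $\eps$ until it is fixed, and $\rho$ is small in terms of $\eps$.

We have $P\le0$ on $[0,2]$ and $P(x)\ge x-2$ for $x\ge2$. So $\{f\le t\}\subset\{v\le3\rho^2\}$ has measure at most $\frac18$. Also $\{t\le f\le t+2s\}\subset\{2\le v/\rho^2\le2+3u\}$ has measure at most $B:=C\rho^du$. Choose a prime $q$ with $1/(32B)\le q\le1/(16B)$. Then (a) holds.

For $v\ge3\rho^2$ we have $f\ge c|\xi|^K$. On $\{f\ge t+2s\}$ we have $f-t\ge\frac23f$. Since $d>K$, \eqref{eq:shell} gives
\[
I\le C\rho^{d-K}\int_0^1\frac{\dif x}{\max(u,x)}+C\int_{\T^d}\frac{\dif\xi}{|\xi|^K}\le C .
\]

Let $l=(u/2)^{1/(2k)}$, and let $Y$ be the union of the $q$-cells that meet $\{|v/\rho^2-1|\le l/2\}$. On one cell, $v/\rho^2$ varies by at most $C\rho^{-2}/q\le C\rho^{d-2}u\le l/2$. Hence $|v/\rho^2-1|\le l$ on $Y$, and so $t-2s=-s\le f\le0$ there. By~\eqref{eq:shell}, $|Y|\ge c\rho^du^{1/(2k)}$. Therefore
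\[
q|Y|\ge cu^{-(2k-1)/(2k)}\to\infty,
\qquad
\frac{|Y|}s\ge c\rho^{d-K}u^{-(2k-1)/(2k)}=c\,\eps^{-(2k-1)/(2k)} .
\]
Fix $\eps$ so small that (b) holds for all small $\rho$.

Proposition~\ref{prop:holes} gives a window with
\[
\Delta(\A,f)\ge\frac s2=\frac\eps2\,\rho^{(2kd-K)/(2k-1)},
\qquad
\delta(\A)\le64B\le Cs\rho^{d-K}\le Cs^{1/\vartheta}.
\]
Choosing $\rho$ so that the last expression equals $\delta$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHIM}
R.~Azimifard, K.~Hughes, A.~Israel, and A.~Mayeli.
Plunge bounds for Fourier concentration on Minkowski regular domains.
arXiv:2612.33822, 2026.

\bibitem{Barbarino}
G.~Barbarino, S.-E. Ekstr\"om, C.~Garoni, D.~Meadon, S.~Serra-Capizzano, and P.~Vassalos.
From asymptotic distribution and vague convergence to uniform convergence, with numerical applications.
arXiv:2309.03662, 2023.

\bibitem{Bedos}
E.~B\'edos.
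On F{\o}lner nets, Szeg\H{o}'s theorem and other eigenvalue distribution theorems.
{\em Exposition. Math.}, 15:193--228, 1997.

\bibitem{BS}
M.~S. Birman and M.~Z. Solomjak.
{\em Spectral Theory of Self-Adjoint Operators in Hilbert Space}.
Reidel, 1987.

\bibitem{BBGMloop}
J.~M. Bogoya, A.~B\"ottcher, S.~M. Grudsky, and E.~A. Maximenko.
Eigenvalues of Hermitian Toeplitz matrices with smooth simple-loop symbols.
{\em J. Math. Anal. Appl.}, 422:1308--1334, 2015.

\bibitem{BBGM}
J.~M. Bogoya, A.~B\"ottcher, S.~M. Grudsky, and E.~A. Maximenko.
Maximum norm versions of the Szeg\H{o} and Avram--Parter theorems for Toeplitz matrices.
{\em J. Approx. Theory}, 196:79--100, 2015.

\bibitem{BBM}
J.~M. Bogoya, A.~B\"ottcher, and E.~A. Maximenko.
From convergence in distribution to uniform convergence.
arXiv:1509.01836, 2015.

\bibitem{DIK}
P.~Deift, A.~Its, and I.~Krasovsky.
Eigenvalues of Toeplitz matrices in the bulk of the spectrum.
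{\em Bull. Inst. Math. Acad. Sin. (N.S.)}, 7(4):437--461, 2012.

\bibitem{Golub}
G.~H. Golub.
Some modified matrix eigenvalue problems.
{\em SIAM Rev.}, 15:318--334, 1973.

\bibitem{GS}
U.~Grenander and G.~Szeg\H{o}.
{\em Toeplitz Forms and Their Applications}.
University of California Press, 1958.

\bibitem{HIM}
K.~Hughes, A.~Israel, and A.~Mayeli.
Trace bounds for limiting operators on rough domains.
arXiv:2607.02996, 2026.

\bibitem{KDL}
A.~Kulikov and M.~Dam Larsen.
Sharp estimates for eigenvalues of localization operators with applications to area laws.
arXiv:2603.23832, 2026.

\bibitem{Landau}
H.~J. Landau.
Necessary density conditions for sampling and interpolation of certain entire functions.
{\em Acta Math.}, 117:37--52, 1967.

\bibitem{MRS}
F.~Marceca, J.~L. Romero, and M.~Speckbacher.
Eigenvalue estimates for Fourier concentration operators on two domains.
{\em Arch. Ration. Mech. Anal.}, 248:35, 2024.

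\bibitem{RT}
J.~Rauch and M.~Taylor.
Potential and scattering theory on wildly perturbed domains.
{\em J. Funct. Anal.}, 18:27--59, 1975.

\bibitem{SJ}
I.~H. Sloan and S.~Joe.
{\em Lattice Methods for Multiple Integration}.
Oxford University Press, 1994.

\bibitem{ZWcirc}
Z.~Zhu and M.~B. Wakin.
On the asymptotic equivalence of circulant and Toeplitz matrices.
{\em IEEE Trans. Inform. Theory}, 63(5), 2017. arXiv:1608.04820.

\bibitem{ZW}
Z.~Zhu and M.~B. Wakin.
Time-limited Toeplitz operators on abelian groups: Applications in information theory and subspace approximation.
arXiv:1711.07956, 2017.

\end{thebibliography}

\end{document}
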